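# Minimax Optimal Localized Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized diffusion models learn each component of the score from a small neighborhood. They rest on *approximate locality*, the exponential decay of the Hessian of the log-density away from its diagonal. We ask how well a distribution can be learned from this property. For $\gamma$-smooth targets with decay rate $c$ on a $\nu$-dimensional lattice of $D$ sites, we prove that the minimax Kullback–Leibler risk from $N$ samples is
$$
D\exp\Big(-(2+o(1))\,(\theta^{-1}\log N)^{1/(\nu+1)}\Big),\qquad \theta=\frac{1-(1-2/\gamma)^{\nu+1}}{2(\nu+1)!\,c^{\nu}} .
$$
Log-concavity is not assumed. The sample complexity is therefore $\exp(\Theta(\log^{\nu+1}D))$, whereas it is polynomial under exact locality. A localized diffusion model trained by linear least squares attains the rate, including the constant $\theta$, for every localization radius in a wide window. For strongly log-concave targets it starts from white noise and needs no knowledge of the parameters of the class. In general it starts from an estimated law at a small noise level.

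## 1 Introduction

Diffusion models [2] generate samples by reversing a noising process, and they are trained by estimating the score of the noised data. If the target is only known to be smooth, training takes a number of samples exponential in the dimension $D$ [3]. Guarantees in high dimension must therefore come from structure in the target.

Gottwald, Liu, Marzouk, Reich and Tong [1] use spatial structure. They call a distribution *localized* if it is a Markov random field on a given sparse graph. They call it *approximately localized* if the entries of the Hessian of its log-density decay exponentially in the graph distance. They show that noising turns a well-conditioned, log-concave, localized target into an approximately localized one. Each score component can then be learned from a ball of radius $r$. On a $\nu$-dimensional lattice their bound is best when $r\asymp(\log N)^{1/(\nu+1)}$, where the error per coordinate is $\exp(-\Theta((\log N)^{1/(\nu+1)}))$.

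This rate is slower than every power of $N$, and polynomial rates are known for exact Markov random fields [4, 5, 6]. Exact conditional independence is fragile, however. It is usually lost when a field is observed with noise or when one of its channels is hidden. Approximate locality is what the method uses, but the theorems of [1] never take it as the hypothesis on the target. This leads to our question:

*How well can an approximately localized distribution be learned, and can a localized diffusion model learn it as well as any other method?*

We answer both parts. Put
$$
L_N=\Big(\frac{\log N}{\theta}\Big)^{1/(\nu+1)},\qquad \theta=\frac{1-(1-2/\gamma)^{\nu+1}}{2(\nu+1)!\,c^{\nu}}. \tag{1.1}
$$
The minimax KL risk per coordinate is $e^{-(2+o(1))L_N}$, uniformly over lattices of side at least $2L_N/c$ (Theorem 3.4). The rate is the same for the whole class, which contains models with phase transitions, and for its strongly log-concave members. It is attained by localized score matching over an explicit linear space. Thus the exponent $1/(\nu+1)$ found in [1] is intrinsic to approximate locality. The optimal constant requires a hypothesis space that uses more than smoothness on a ball.

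The constant has a geometric origin. Consider an oscillation in the log-density with amplitude $e^{-L}$ and frequency $e^{a_i}$ in the variable $x_i$. Approximate locality allows it if $a_i+a_j+c|i-j|\le L$ for all sites $i,j$ involved, and smoothness requires $\gamma a_i\le L$. There are about $\exp(\sum_i a_i)$ such oscillations. The first constraint bounds the diameter of the set $\{(i,z):|z|\le a_i\}\subset\mathbb R^{\nu+1}$, whose volume is $2\sum_i a_i$. The largest value of $\sum_i a_i$ therefore solves an isodiametric problem, and it is asymptotically $\theta L^{\nu+1}$.

Section 2 defines the class and shows how its locality and smoothness persist under noising. Section 3 introduces the estimator, bounds its error and states the matching lower bound. The proofs are in Appendices A and B.

### 1.1 Related work

#### 1.1.1 Diffusion models and locality

The closest work is [1], from which we take the notion of approximate locality and the componentwise training scheme. Vandermeulen, Tai and Aragam [4] obtain polynomial rates for Markov random fields. Kwon, Kim, Ohn and Chae [5] and Fan, Gu and Li [6] do so with diffusion models for factorizable densities. Kumar and Deb [7] treat categorical fields. These results use an exact factorization into terms with few variables, which our targets need not have.

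Hu, Liu, Zhang and Gao [8] derive local denoisers from the decay of conditional mutual information. Xi [9] bounds errors of local marginals under a quasi-locality assumption on the reverse process. Neither gives statistical rates. We know of no earlier minimax bound for the approximately localized class.

#### 1.1.2 Nonparametric estimation

For Gaussian targets our problem is the estimation of a bandable precision matrix, which has polynomial rates [10]. Rates slower than any power are familiar in regression with infinite-dimensional inputs [11, 12] and in density estimation with growing dimension [13]. There the relevant variables are given in advance. Here the constraint involves every pair of variables and has no preferred center, which is why an isodiametric problem appears.

Our tools are classical. The covariance estimate combines the Helffer–Sjöstrand representation [14], in the Langevin form used in [1, 16], with Combes–Thomas weights [15]. Hyperbolic crosses are surveyed in [17], and the Brunn–Minkowski inequality in [18]. The lower bound uses Salem–Zygmund random polynomials [19], and the initial law uses the estimator of Yang and Barron [20].

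### 1.2 Notation

- **Lattice.** Let $\nu\ge1$, $V=\{1,\dots,\ell\}^\nu$ and $D=\ell^\nu$. For points of $\mathbb R^\nu$ and for multi-indices, $|\cdot|$ is the $\ell_1$ norm, so $|i-j|$ is the graph distance. Let $\mathcal N_j^r=\{i\in V:|i-j|\le r\}$.
- **Norms.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the supremum norm. The squared Hellinger distance is $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.
- **Constants.** Constants $C$, thresholds for "large" and $o(1)$ terms may depend on the fixed parameters of a statement. They never depend on $D$, the site, the time or the target.

## 2 Diffusion models and approximately localized distributions

### 2.1 Diffusion models

Let $X\sim p_0$ on $\mathbb R^V$, and let $\xi\sim\mathsf N(0,I)$ be independent of $X$. The Ornstein–Uhlenbeck process started from $p_0$ has at time $t$ the law $p_t$ of
$$
X(t)=\alpha_tX+\sigma_t\xi,\qquad \alpha_t=e^{-t},\quad \sigma_t^2=1-e^{-2t}.
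$$
Its score $s(x,t)=\nabla\log p_t(x)$ satisfies
$$
\sigma_t s(x,t)=-\mathbb E[\xi\mid X(t)=x]. \tag{2.1}
$$
Given an estimate $\widehat s$, a time $\overline T$ and an initial law $\mu$, the sampler solves
$$
dY(t)=\big(Y(t)+2\widehat s(Y(t),\overline T-t)\big)\,dt+\sqrt2\,dW(t),\qquad Y(0)\sim\mu, \tag{2.2}
$$
and outputs $\widehat p=\mathrm{Law}(Y(\overline T))$. As in [1], we do not discretize time.

Suppose $s$ and $\widehat s$ are measurable and grow at most linearly in $x$, uniformly in $t$. Then (2.2) has a unique weak solution, and Girsanov's theorem gives the standard bound [1, 21]
$$
\mathrm{KL}(p_0\|\widehat p)\le \mathrm{KL}(p_{\overline T}\|\mu)+\sum_{j\in V}\int_0^{\overline T}\|\widehat s_j(\cdot,t)-s_j(\cdot,t)\|_{L^2(p_t)}^2\,dt. \tag{2.3}
$$
Linear growth replaces Novikov's condition here, by Beneš's criterion [22, Corollary 3.5.16].

### 2.2 Approximate locality

**Definition 2.1.** Fix $c>0$, $A\ge3$ and an integer $\gamma\ge2$. The class $\mathcal P$ consists of the densities $p_0=e^{-U}$ with $U\in C^\gamma(\mathbb R^V)$ such that

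- (P1) $\|\partial_i\partial_jU\|_\infty\le Ae^{-c|i-j|}$ for all $i,j\in V$;
- (P2) $\|\partial^\beta U\|_\infty\le A$ whenever $2\le|\beta|\le\gamma$;
- (P3) $\mathbb E\,e^{|X_j|}\le A$ for all $j\in V$.

For $m\in(0,1)$, the subclass $\mathcal P_m$ consists of those that also satisfy $\nabla^2U\succeq mI$.

Condition (P1) is approximate locality as defined in [1, Section 2.2]. It implies (P2) when $\gamma=2$. Condition (P3) only controls the location and tails of single coordinates.

The class allows long-range order. For example, let $\Gamma$ be a positive multiple of $(2\nu+1)I$ plus the adjacency matrix, and let $\varsigma\in\{\pm1\}^V$ have the Ising law proportional to $\exp(\frac12\varsigma^\top\Gamma\varsigma)$. Then $\Gamma\varsigma+\Gamma^{1/2}\xi$ has density proportional to $\exp(-\frac12x^\top\Gamma^{-1}x)\prod_i\cosh x_i$. At every temperature this lies in $\mathcal P$ for some $A,c$ independent of $D$.

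### 2.3 Approximate locality in diffusion models

For $0\le b<c$, let
$$
M_b=A\sum_{z\in\mathbb Z^\nu}e^{-(c-b)|z|},\qquad T_b=\tfrac12\log\Big(1+\frac1{2M_b}\Big),\qquad T_*=T_{c/2}.
$$
The next theorem extends [1, Theorem 2.1] to targets that are only approximately localized.

**Theorem 2.2.** Let $0<b<c$ and $i,j\in V$.

1. If $p_0\in\mathcal P$ and $0<t\le T_b$, then $\|\partial_i\partial_j\log p_t\|_\infty\le 3M_be^{-b|i-j|}$.
2. If $p_0\in\mathcal P_m$ and $M_b-M_0\le m/2$, then $\|\partial_i\partial_j\log p_t\|_\infty\le (2M_b/m)e^{-b|i-j|}$ for all $t>0$.

The proof is in Appendix A.1. The condition in part 2 holds for all small $b$. Part 1 says that at low noise almost the full decay rate $c$ survives, with no convexity.

Call $(p_0,t)$ *admissible* if either $p_0\in\mathcal P$ and $0<t\le T_*$, or $p_0\in\mathcal P_m$ and $t>0$. By (P3), $\mathbb Ee^{|X_i(t)|}\le3A$. By (2.1), $\mathbb E\,s_j(X(t),t)=0$. Theorem 2.2 therefore gives, for admissible pairs,
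$$
|s_j(0,t)|\le C,\qquad \|s_j(\cdot,t)\|_{L^2(p_t)}\le C. \tag{2.4}
$$
It also gives the linear growth of $s$ needed in (2.3).

**Proposition 2.3.** For admissible $(p_0,t)$ and $|\beta|=k\ge2$,
$$
\|\partial^\beta\log p_t\|_\infty\le C_k\,\sigma_t^{-(k-\gamma)_+}.
$$

This is proved in Appendix A.2. To combine the two results, let $\mathcal G_j(b,q,C_0)$, for an integer $q\ge2$, be the set of $g\in C^q(\mathbb R^V)$ such that, for all $i,i'\in V$ and $1\le|\beta|\le q$,
$$
\|\partial_ig\|_\infty\le C_0e^{-b|i-j|},\qquad \|\partial_i\partial_{i'}g\|_\infty\le C_0e^{-b|i-i'|},\qquad \|\partial^\beta g\|_\infty\le C_0. \tag{2.5}
$$

**Corollary 2.4.** Let $(p_0,t)$ be admissible and $g=\sigma_ts_j(\cdot,t)$.

1. For each $b\in(0,c)$ there are $t_b>0$ and $C_0$ such that $g\in\mathcal G_j(b,\gamma,C_0)$ whenever $t\le t_b$.
2. There is $b_0>0$ with the following property. For each $t_1>0$ and $q\ge2$ there is $C_0$ such that $g\in\mathcal G_j(b_0,q,C_0)$ whenever $t\ge t_1$.

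The proof is in Appendix A.3. The first bound in (2.5) is the one that justifies localization. The second says that variables on opposite sides of a neighborhood barely interact within $s_j$. It is needed for the sharp constant.

## 3 Minimax optimal localized diffusion models

### 3.1 Localized score matching on a hyperbolic cross

#### 3.1.1 Hypothesis space

Let $\tau(z)=\max\{-R,\min\{z,R\}\}$, and define
$$
\mathscr U_j(r,K)=\mathrm{span}\Big\{\prod_{i\in\mathcal N_j^r}\tau(x_i)^{k_i}:\ k_i\in\mathbb Z_{\ge0},\ \prod_{i}(1+k_i)\le K\Big\}.
$$
The exponents form a hyperbolic cross. Suppose $K\le N$ and $|\mathcal N_j^r|\le n$. Taking $u=\sqrt{n/\log N}$ gives
$$
\dim\mathscr U_j(r,K)\le\sum_k\Big(\frac{K}{\prod_i(1+k_i)}\Big)^{1+u}\le K^{1+u}\Big(1+\frac1u\Big)^n\le Ke^{2\sqrt{n\log N}}. \tag{3.1}
$$
Choose any integer sequence $r=r_N$ with
$$
r/(\log N)^{1/(\nu+1)}\to\infty,\qquad r/(\log N)^{1/\nu}\to0, \tag{3.2}
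$$
and set
$$
n=(2r+1)^\nu,\qquad K=Ne^{-3\sqrt{n\log N}}=N^{1-o(1)},\qquad R=\log N.
$$
None of these choices involves $c$, $\gamma$, $A$ or $m$.

#### 3.1.2 Score matching

Given independent samples $X^{(1)},\dots,X^{(N)}$ from $p_0$, draw independent $\xi^{(l)}\sim\mathsf N(0,I)$. For each site $j$ and each $t\ge1/N$, solve
$$
\widehat u_{j,t}\in\operatorname*{argmin}_{u\in\mathscr U_j(r,K)}\ \sum_{l=1}^N\Big(u(\alpha_tX^{(l)}+\sigma_t\xi^{(l)})+\tau(\xi_j^{(l)})\Big)^2. \tag{3.3}
$$
We take the coefficient vector of least norm, which is measurable in $t$ and in the data. Set
$$
\widehat s_j(x,t)=\sigma_t^{-1}\tau(\widehat u_{j,t}(x))\quad(t\ge1/N),\qquad \widehat s_j(x,t)=0\quad(t<1/N).
$$
This estimate is bounded and depends only on $x_{\mathcal N_j^r}$. The problems (3.3) are ordinary linear least squares and can be solved in parallel.

### 3.2 Error analysis

#### 3.2.1 Approximation error

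Consider the symmetric convex body
$$
\mathcal B(b,q)=\{(x,z)\in\mathbb R^\nu\times\mathbb R:\ |z|\le 1/q,\ \ b|x|+|z|\le1/2\}.
$$
Half of its volume is
$$
\theta(b,q)=\int_{\mathbb R^\nu}\min\Big\{\frac1q,\Big(\frac12-b|x|\Big)_+\Big\}dx=\frac{1-(1-2/q)^{\nu+1}}{2(\nu+1)!\,b^\nu}. \tag{3.4}
$$
Thus $\theta=\theta(c,\gamma)$, and $\theta(b,q)\to0$ as $q\to\infty$.

**Theorem 3.1.** Fix $b,C_0>0$, an integer $q\ge2$ and $\epsilon\in(0,1)$. Let $L$ be large, let $1\le R\le L^{\nu+2}$, and put $\rho=\lceil2L/b\rceil$. For every $g\in\mathcal G_j(b,q,C_0)$ there is
$$
u\in\mathscr U_j\big(\rho,\ \exp((1+\epsilon)\theta(b,q)L^{\nu+1})\big)
$$
such that, for all $x\in\mathbb R^V$,
$$
|g(x)-u(x)|\le e^{-(1-\epsilon)L}+C_0\mathcal E_j(x),\qquad \mathcal E_j(x)=\sum_{i}e^{-b|i-j|}|x_i|\,\mathbf 1\{|i-j|>\rho\text{ or }|x_i|>R\}. \tag{3.5}
$$

The proof is in Appendix B.1. A separate frequency decomposition in each of the roughly $L^\nu$ variables would lose a factor $C^{L^\nu}$, which is too large. We instead decompose over a bounded number of large cells, using operators whose norms do not depend on the size of a cell.

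#### 3.2.2 Score estimation error

**Theorem 3.2.** Uniformly over admissible $(p_0,t)$ with $t\ge1/N$, and over $j\in V$,
$$
\sigma_t^2\,\mathbb E\|\widehat s_j(\cdot,t)-s_j(\cdot,t)\|^2_{L^2(p_t)}\le e^{-(2-o(1))L_N}.
$$

This is proved in Appendix B.2. At moderate noise the decay rate $b_0$ may be far below $c$. But the score is then smooth of every order, and $\theta(b_0,q)$ is small for large $q$. This is why the condition number does not enter $\theta$.

#### 3.2.3 The initial law

On $\mathcal P_m$ we start (2.2) from $\mu=\mathsf N(0,I)$ with $\overline T=\log N$. On $\mathcal P$, Theorem 2.2 controls the score only up to time $T_*$. We therefore take $\overline T=T_*$ and estimate the initial law.

**Proposition 3.3.** There is an estimator $\widehat\mu$ such that, for large $N$,
$$
\sup_{p_0\in\mathcal P}\mathbb E\,\mathrm{KL}(p_{T_*}\|\widehat\mu)\le CDe^{-3L_N}.
$$

The proof, in Appendix B.3, is a covering argument. This estimator uses the parameters of $\mathcal P$ and is not computationally efficient.

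### 3.3 Sample complexity

**Theorem 3.4.** Let $L_N$ be as in (1.1), and let $N\to\infty$.

1. For every $\ell$, the localized diffusion model started from $\widehat\mu$ with $\overline T=T_*$ satisfies
$$
\sup_{p_0\in\mathcal P}\mathbb E\,\mathrm{KL}(p_0\|\widehat p)\le De^{-(2-o(1))L_N}.
$$
The model started from $\mathsf N(0,I)$ with $\overline T=\log N$ satisfies the same bound over $\mathcal P_m$.
2. If $\ell\ge2L_N/c$, every estimator $\widetilde p$, randomized or not, satisfies
$$
\sup_{p_0\in\mathcal P_m}\mathbb E\,\mathrm{KL}(p_0\|\widetilde p)\ge De^{-(2+o(1))L_N}.
$$

Hence, for $\ell\ge2L_N/c$, the minimax risk over either class is $De^{-(2+o(1))L_N}$.

The two parts are proved in Appendices B.4 and B.5.

**Corollary 3.5.** Fix $\varepsilon_0\in(0,1/2)$, one of the classes $\mathcal P$ and $\mathcal P_m$, and either the KL or the total variation loss. Let $N^*(D)$ be the least sample size for which the minimax risk is at most $\varepsilon_0$. As $D\to\infty$,
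$$
\log N^*(D)=(1+o(1))\,\theta\,\big(\tfrac12\log D\big)^{\nu+1}.
$$

The proof is in Appendix B.6. For a time series with $\gamma=2$, the risk per coordinate is $\exp(-(4+o(1))\sqrt{c\log N})$, and $\log N^*\sim(\log D)^2/(16c)$.

**Remark 3.6.** (1) The exactly localized members of $\mathcal P$ can be learned from polynomially many samples (Remark B.1). Exponentially small long-range interactions therefore have a superpolynomial cost. The hard targets are products over blocks with condition number $1+o(1)$, so the cost does not come from long-range order.

(2) Up to lower-order factors, the bound in [1, Theorem 3.4] has the form $e^{-c'r}+N^{-2\gamma/(d_{\rm eff}+2\gamma)}$ per coordinate, with $d_{\rm eff}\sim(2r)^\nu/\nu!$. Suppose it held on $\mathcal P$ with no loss in the decay rate, that is, with $c'=2c$. Optimizing $r$ would give our rate with $\theta$ replaced by $\theta'=2^\nu/(\gamma\,\nu!\,c^\nu)>2^\nu\theta$. That bound needs $N^{\theta'/\theta+o(1)}$ samples to reach the accuracy that Theorem 3.4 reaches with $N$. For $\nu=\gamma=2$ the power is $12$.

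(3) In [1] the radius balances localization error against statistical error. Here $K$ controls the statistical error, and every radius in the window (3.2) gives the optimal constant.

## 4 Conclusions

We have determined the minimax rate for approximately localized distributions on lattices, including the leading constant in the exponent. Approximate locality reduces the sample complexity from exponential to quasi-polynomial in the dimension, and no further. Localized score matching by least squares attains this limit.

Several questions remain. We have not quantified the $o(1)$ in the exponent or treated time discretization. Without log-concavity, our initial law is only statistically efficient, and it would be useful to know when it can also be computed efficiently. On other graphs, we expect the constant to be governed by the corresponding isodiametric problem.

## Appendix A. Proofs in Section 2

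Write $\alpha=\alpha_t$, $\sigma=\sigma_t$, $\lambda=\alpha^2/\sigma^2$ and $f=\log p_t$. Let $\mathbb E_y$ and $\mathrm{Cov}_y$ refer to the law of $X$ given $X(t)=y$. Its potential is
$$
\Phi(x)=U(x)+\frac{\|y-\alpha x\|^2}{2\sigma^2},\qquad\nabla^2\Phi=\nabla^2U+\lambda I.
$$
By (P1) and the Schur test, $\|\nabla^2U\|\le M_0$. If $t\le T_b$, then $\lambda\ge2M_b$ and $\alpha^{-2}\le7/6$.

### A.1 Proof of Theorem 2.2

**Lemma A.1.** Let $\pi\propto e^{-\Phi}$, where $\Phi\in C^2$ has bounded Hessian. Let $\Lambda$ be a positive diagonal matrix, and suppose that
$$
v^\top\Lambda\nabla^2\Phi(x)\Lambda^{-1}v\ge\lambda_0\|v\|^2\quad\text{for all }x,v,
$$
with $\lambda_0>0$. Then, for Lipschitz $C^1$ functions $F$ and $G$,
$$
|\mathrm{Cov}_\pi(F,G)|\le\lambda_0^{-1}\sup_x\|\Lambda\nabla F(x)\|\,\sup_x\|\Lambda^{-1}\nabla G(x)\|.
$$

*Proof.* Taking $\Lambda^{-1}v$ to be an eigenvector shows that $\nabla^2\Phi\succeq\lambda_0I$. Let $Z_u^x$ be the Langevin diffusion for $\pi$ started at $x$, and let $J_u=\nabla_xZ_u^x$. The semigroup formula for the covariance [23] reads
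$$
\mathrm{Cov}_\pi(F,G)=\int_0^\infty\!\!\int\mathbb E\,\langle\nabla F(Z_u^x),J_u\nabla G(x)\rangle\,\pi(dx)\,du.
$$
The matrix $\widetilde J_u=\Lambda^{-1}J_u\Lambda$ starts at $I$ and solves
$$
\frac{d}{du}\widetilde J_u=-\big(\Lambda^{-1}\nabla^2\Phi(Z^x_u)\Lambda\big)\widetilde J_u.
$$
The matrix in parentheses is the transpose of the one in the hypothesis, so $\|\widetilde J_u\|\le e^{-\lambda_0u}$. The inner product above equals $\langle\Lambda\nabla F,\widetilde J_u\Lambda^{-1}\nabla G\rangle$, and integrating in $u$ finishes the proof. ∎

Integration by parts gives $\partial_if(y)=-\alpha^{-1}\mathbb E_y\partial_iU(X)$. Differentiating in $y_j$,
$$
\partial_i\partial_jf(y)=-\sigma^{-2}\,\mathrm{Cov}_y(\partial_iU(X),X_j).
$$
Take $\Lambda_{ll}=e^{b|l-i|}$. Since $|\Lambda_{ll}/\Lambda_{l'l'}-1|\le e^{b|l-l'|}-1$, the Schur test gives
$$
\|\Lambda\nabla^2U\Lambda^{-1}-\nabla^2U\|\le M_b-M_0.
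$$
Also $\|\Lambda\nabla\partial_iU\|\le M_b$ and $\|\Lambda^{-1}\nabla x_j\|=e^{-b|i-j|}$. Lemma A.1 yields
$$
|\partial_i\partial_jf|\le\frac{M_b}{\sigma^2\lambda_0}e^{-b|i-j|}.
$$
In part 1 we may take $\lambda_0=\lambda-M_b\ge\lambda/2$, so $\sigma^2\lambda_0\ge\alpha^2/2\ge1/3$. In part 2 we may take $\lambda_0=\lambda+m/2$, so $\sigma^2\lambda_0=\alpha^2+m\sigma^2/2\ge m/2$. ∎

### A.2 Proof of Proposition 2.3

For admissible pairs, $\nabla^2\Phi\succeq(\lambda/2)I$. Gaussian concentration for strongly log-concave measures [23] then gives, for Lipschitz $F$,
$$
\big(\mathbb E_y|F-\mathbb E_yF|^k\big)^{1/k}\le C_k\,\mathrm{Lip}(F)\,\sigma/\alpha. \tag{A.1}
$$
The change of variables $x\mapsto x+u$ in the integral defining $p_t$ shows that
$$
f(y+\alpha u+v)-f(y)=-\frac{2\langle y,v\rangle+\|v\|^2}{2\sigma^2}+\log\mathbb E_y\,e^{\Psi(u,v)}, \tag{A.2}
$$
where $\Psi(u,v)=U(X)-U(X+u)+\alpha\sigma^{-2}\langle v,X\rangle$. So each derivative of $f$ may be taken either in $v$ or, at the cost of a factor $\alpha^{-1}$, in $u$. Up to $\gamma$ derivatives in $u$ can be passed under the expectation, because $\nabla U$ grows linearly and the conditional law has Gaussian tails.

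A derivative of order $k$ of $\log\mathbb E_ye^\Psi$ at zero is a sum over the partitions of the $k$ differentiations. Each term is the joint cumulant of the derivatives of $\Psi$ indexed by the blocks. By Hölder's inequality, a cumulant with at least two arguments is at most $C_k$ times the product of their centered $L^k$ norms. The nonzero arguments are of three kinds:

- $\alpha\sigma^{-2}X_i$, with centered norm at most $C_k/\sigma$ by (A.1);
- $-\partial_iU(X)$, with centered norm at most $C_kM_0\sigma/\alpha$ by (A.1);
- $-\partial^{\beta'}U(X)$ with $2\le|\beta'|\le\gamma$, which is bounded by $A$.

Suppose $t\le T_*$, so that $\alpha^{-1}\le C$. Take $\min\{k,\gamma\}\ge2$ derivatives in $u$ and the rest in $v$. The first term on the right of (A.2) contributes nothing. A nonzero cumulant with a single argument has an argument of the third kind. Every nonzero term contains exactly $(k-\gamma)_+$ arguments of the first kind. This gives the bound.

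If $t>T_*$, take all derivatives in $v$. The result is at most $C_k\sigma^{-k}$, which is bounded because $\sigma\ge\sigma_{T_*}$. ∎

### A.3 Proof of Corollary 2.4

By Proposition 2.3, $\|\partial^\beta g\|_\infty\le C\sigma^{1-(|\beta|+1-\gamma)_+}$ for $|\beta|\ge1$. This is bounded when $|\beta|\le\gamma$. It is bounded for every fixed order when $t\ge t_1$.

Suppose Theorem 2.2 applies with rate $b'$. Then $\|\partial_ig\|_\infty\le Ce^{-b'|i-j|}$. The Landau–Kolmogorov inequality on $\mathbb R$ [24] states that
$$
\|h'\|_\infty\le C_k\|h\|_\infty^{1-1/k}\|h^{(k)}\|_\infty^{1/k}.
$$
Apply it to $h=\partial_i\partial_{i'}f$ as a function of $y_j$. Proposition 2.3 gives $\|h^{(k)}\|_\infty\le C\sigma^{-k}$, so
$$
\|\partial_i\partial_{i'}g\|_\infty=\sigma\|\partial_jh\|_\infty\le Ce^{-(1-1/k)b'|i-i'|}.
$$
For part 1, choose $b'\in(\max\{b,c/2\},c)$ and $k$ with $(1-1/k)b'\ge b$, and put $t_b=T_{b'}$. For part 2, choose $b'\in(0,c/2]$ with $M_{b'}-M_0\le m/2$. Then $T_{b'}\ge T_*$, so Theorem 2.2 applies with rate $b'$ to every admissible pair. Take $k=2$ and $b_0=b'/2$. ∎

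## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 3.1

Write $\mathcal N=\mathcal N_j^\rho$, so that $|\mathcal N|=O(L^\nu)$. In this proof, $\lesssim$ hides a factor $L^C$.

**Step 1: reduction to the torus.** Let $x'_i=\tau(x_i)$ on $\mathcal N$ and $x_i'=0$ elsewhere. The first bound in (2.5) gives $|g(x)-g(x')|\le C_0\mathcal E_j(x)$. It remains to approximate $g(\cdot,0)$ by a polynomial on $[-R,R]^{\mathcal N}$.

Put $h(\vartheta)=g((R\cos\vartheta_i)_{i\in\mathcal N},0)$. This function is even and $2\pi$-periodic in each variable. By the chain rule,
$$
\|\partial^\beta h\|_\infty\lesssim1\quad(1\le|\beta|\le q),\qquad\|\partial_i\partial_{i'}h\|_\infty\lesssim e^{-b|i-i'|}\quad(i\ne i'). \tag{B.1}
$$

**Step 2: smoothing operators.** For an integer $a\ge0$, let $\omega=\lceil e^a/q\rceil$. Consider the Jackson density on $[-\pi,\pi]$ proportional to $(\sin(\omega z/2)/\sin(z/2))^{2q}$. It is an even trigonometric polynomial of degree $q(\omega-1)<e^a$. Its $k$-th absolute moment is at most $C_qe^{-ak}$ for $k\le q$ [24, Chapter 7].

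For $Q\subseteq\mathcal N$, let $Z$ have independent coordinates with this density on $Q$, and zero coordinates elsewhere. Let $\mathsf T_Z$ be translation by $Z$, and define
$$
S_a^Q=I-\mathbb E(I-\mathsf T_Z)^q=\sum_{l=1}^q(-1)^{l+1}\binom ql\,\mathbb E\,\mathsf T_{lZ}.
$$
These operators commute with one another and with derivatives. They preserve evenness in each variable, and they have norm at most $2^q$ on $L^\infty$. The Fourier multiplier of $S_a^Q$ vanishes at $k$ if $|k_i|\ge e^a$ for some $i\in Q$.

A $k$-th difference in direction $Z$ is at most $(\sum_i|Z_i|)^k$ times the largest $k$-th partial derivative in the variables of $Q$. Hence, for $1\le k\le q$,
$$
\|(I-S_a^Q)F\|_\infty\le C|Q|^ke^{-ak}\max_{|\beta|=k,\ \mathrm{supp}\,\beta\subseteq Q}\|\partial^\beta F\|_\infty. \tag{B.2}
$$
Put $\Delta_0^Q=S_0^Q$, and $\Delta_a^Q=S_a^Q-S_{a-1}^Q$ for $a\ge1$. For $a\ge1$, the bound (B.2) also holds for $\|\Delta_a^QF\|_\infty$.

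**Step 3: decomposition.** Fix $\eta>0$ with $(1+3b\nu\eta)^{\nu+1}\le1+\epsilon/2$. Tile $\mathbb Z^\nu$ by cubes of side $\lceil\eta L\rceil$, and call their nonempty intersections with $\mathcal N$ *cells*. The number of cells is bounded independently of $L$.

For $\mathbf a=(a_Q)$ with entries in $\{0,\dots,\lceil L\rceil\}$, one for each cell, set
$$
h_{\mathbf a}=\prod_Q\Delta_{a_Q}^Qh.
$$
There are $\lesssim1$ such terms. Their sum is $\prod_QS^Q_{\lceil L\rceil}h$. By telescoping over the cells and using (B.2) with $k=1$, this sum differs from $h$ by $\lesssim e^{-L}$.

Call $Q$ *active* if $a_Q\ge1$. For an active cell, (B.1) and (B.2) with $k=q$ give
$$
\|h_{\mathbf a}\|_\infty\lesssim e^{-qa_Q}.
$$
For distinct active cells $Q,Q'$, two applications of (B.2) with $k=1$ give
$$
\|h_{\mathbf a}\|_\infty\lesssim e^{-a_Q-a_{Q'}-b\,\mathrm{dist}(Q,Q')}.
$$
Keep only those $\mathbf a$ for which
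$$
qa_Q\le L\quad\text{and}\quad a_Q+a_{Q'}+b\,\mathrm{dist}(Q,Q')\le L\qquad\text{for all active }Q,Q'. \tag{B.3}
$$
When $Q=Q'$, the second inequality follows from the first because $q\ge2$. So every discarded term has norm $\lesssim e^{-L}$. For large $L$, the sum of the kept terms is within $e^{-(1-\epsilon)L}$ of $h$.

Write $a_i=a_Q$ for $i\in Q$. Each $h_{\mathbf a}$ is a trigonometric polynomial that is even and of degree less than $e^{a_i}$ in each $\vartheta_i$. It is therefore an algebraic polynomial in the variables $R\cos\vartheta_i$, with the same degrees. Its monomials satisfy
$$
\sum_i\log(1+k_i)\le\sum_ia_i+|\mathcal N|\log2. \tag{B.4}
$$

**Step 4: the isodiametric bound.** For a kept $\mathbf a\neq0$, let
$$
E=\bigcup_{i:\,a_i\ge1}\big(i+[0,1]^\nu\big)\times[-a_i,a_i]\subset\mathbb R^{\nu+1},\qquad\mathrm{vol}(E)=2\sum_ia_i.
$$
Take two points of $E$ coming from cells $Q$ and $Q'$. Their difference $(x,z)$ satisfies
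$$
|z|\le a_Q+a_{Q'},\qquad |x|\le\mathrm{dist}(Q,Q')+2\nu\lceil\eta L\rceil.
$$
Put $L'=(1+3b\nu\eta)L$. For large $L$, (B.3) gives $|z|\le2L'/q$ and $b|x|+|z|\le L'$. Thus $E-E\subseteq2L'\mathcal B(b,q)$.

The Brunn–Minkowski inequality gives $\mathrm{vol}(E-E)\ge2^{\nu+1}\mathrm{vol}(E)$. Therefore
$$
\sum_ia_i\le\theta(b,q)\,L'^{\,\nu+1}\le(1+\epsilon/2)\,\theta(b,q)L^{\nu+1}.
$$
Since $|\mathcal N|=O(L^\nu)$, the right side of (B.4) is at most $(1+\epsilon)\theta(b,q)L^{\nu+1}$ for large $L$. Take $u$ to be the sum of the kept polynomials, evaluated at $x'$. ∎

### B.2 Proof of Theorem 3.2

We use the following case of [25, Theorem 11.3]. Consider regression from $N$ independent pairs, with response bounded by $R$ and regression function $\bar g$. Let $\widehat u$ be a least squares fit from a linear space $\mathscr U$. Then
$$
\mathbb E\|\tau(\widehat u)-\bar g\|_{L^2}^2\le CR^2\,\frac{(1+\log N)\dim\mathscr U}{N}+8\inf_{u\in\mathscr U}\|u-\bar g\|_{L^2}^2, \tag{B.5}
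$$
where $C$ is universal and $L^2$ refers to the law of the covariate.

Apply this with covariate $X(t)$ and response $-\tau(\xi_j)$, and let $g=\sigma_ts_j(\cdot,t)$. By (2.1) and Jensen's inequality,
$$
\|\bar g-g\|_{L^2}^2\le\mathbb E(\xi_j-\tau(\xi_j))^2\le C/N.
$$
By (3.1), the first term on the right of (B.5) is at most $C(\log N)^3e^{-\sqrt{n\log N}}$. This is below $e^{-2L_N}$ for large $N$, because $n\to\infty$ and $L_N=O(\sqrt{\log N})$.

It remains to approximate $g$. Fix $\epsilon\in(0,1)$. Choose $b<c$ with $\theta(b,\gamma)\le(1+\epsilon)\theta$, and choose $q$ with $\theta(b_0,q)\le\theta$. By Corollary 2.4, $g$ lies in $\mathcal G_j(b,\gamma,C_0)$ if $t\le t_b$, and in $\mathcal G_j(b_0,q,C_0)$ otherwise.

In either case apply Theorem 3.1 with $L=(1+\epsilon)^{-2}L_N$. For large $N$ we have $R\le L^{\nu+2}$, and $\rho\le r$ by (3.2). Moreover,
$$
(1+\epsilon)^2\theta L^{\nu+1}\le(1+\epsilon)^{-2}\log N\le\log K.
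$$
So the approximant lies in $\mathscr U_j(r,K)$.

The bound $\mathbb Ee^{|X_i(t)|}\le3A$ gives $\|x_i\mathbf 1\{|x_i|>R\}\|_{L^2(p_t)}\le CN^{-1/4}$. Since $\rho\ge2L/b$, where $b$ now denotes the rate used in Theorem 3.1,
$$
\|\mathcal E_j\|_{L^2(p_t)}\le C\sum_{|z|>\rho}e^{-b|z|}+CN^{-1/4}\le C(e^{-L}+N^{-1/4}). \tag{B.6}
$$
Combining these bounds,
$$
\mathbb E\|\sigma_t\widehat s_j-g\|_{L^2(p_t)}^2\le C\exp\big(-2(1-\epsilon)(1+\epsilon)^{-2}L_N\big).
$$
As $\epsilon$ is arbitrary, the theorem follows. ∎

### B.3 Proof of Proposition 3.3

Let $g_j=\sigma_{T_*}s_j(\cdot,T_*)$. Choose $q$ with $\frac32\,6^{\nu+1}\theta(b_0,q)\le\theta/4$. Apply Corollary 2.4(2) and Theorem 3.1 with $\epsilon=1/2$, $L=6L_N$ and $R=\log N$. We obtain $u_j\in\mathscr U_j(\rho,N^{1/4})$ with
$$
|g_j-u_j|\le\eta+C\mathcal E_j,\qquad\eta=e^{-3L_N}.
$$
Since $\rho^\nu=o(\log N)$, (3.1) shows that this space has dimension at most $\sqrt N$ for large $N$. By (2.4), (2.5) and (3.5) on $[-R,R]^{\mathcal N_j^\rho}\times\{0\}$, we have $\|u_j\|_\infty\le CR$.

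The ball of radius $CR$ in this space has a supremum-norm $\eta$-net of size at most $(1+2CR/\eta)^{\sqrt N}$. Assign to each $p_0\in\mathcal P$ a *type*: the list, over $j\in V$, of net points nearest to $u_j$. Choose one representative $p_0'\in\mathcal P$ of each type that occurs. Let $\mathcal Q$ be the set of the corresponding laws $p'_{T_*}$. Then
$$
\log|\mathcal Q|\le CD\sqrt N\,L_N.
$$

Suppose $p_0$ and $p_0'$ have the same type, and put $F=\log(p_{T_*}/p'_{T_*})$. Then $|\partial_jF|\le C(\eta+\mathcal E_j)$. The function $\mathcal E_j$ is nondecreasing in each $|x_i|$. Integrating along the segment from $0$ to $x$ therefore gives
$$
|F(x)-F(0)|\le C\sum_j|x_j|\,(\eta+\mathcal E_j(x)).
$$
Both laws satisfy (B.6), so Cauchy–Schwarz yields
$$
\mathrm{KL}(p_{T_*}\|p'_{T_*})+\mathrm{KL}(p'_{T_*}\|p_{T_*})=\int(F-F(0))(p_{T_*}-p'_{T_*})\le CD\eta.
$$

The noised data are $N$ independent samples from $p_{T_*}$. Following [20], put the uniform prior on $\mathcal Q$. Let $\widehat\mu$ be the average of the Bayes predictive densities based on the first $0,1,\dots,N$ samples. Convexity and the chain rule for KL give
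$$
\mathbb E\,\mathrm{KL}(p_{T_*}\|\widehat\mu)\le\frac1{N+1}\mathrm{KL}\Big(p_{T_*}^{\otimes(N+1)}\Big\|\frac1{|\mathcal Q|}\sum_{\mu\in\mathcal Q}\mu^{\otimes(N+1)}\Big)\le CD\eta+\frac{\log|\mathcal Q|}{N+1}.
$$
The last term is at most $D\eta$ for large $N$. ∎

**Remark B.1.** If $p_0\in\mathcal P$ is exactly localized on the nearest-neighbor graph, then $\partial_jU$ is a Lipschitz function of at most $2\nu+1$ variables, and $|\partial_jU(0)|\le C$. On $[-R,R]^{2\nu+1}$ such functions have $\eta$-nets of logarithmic size $C(R/\eta)^{2\nu+1}$. Apply the argument above to $p_0$ itself, with $\rho=1$ and $\eta=N^{-1/(2\nu+2)}$. It gives risk at most $CD(\log N)^{2\nu+1}N^{-1/(2\nu+2)}$.

### B.4 Proof of Theorem 3.4(1)

We use (2.3). By (2.4), the times $t<1/N$ contribute at most $CD/N$. Since $\sigma_t^{-2}\le1+1/(2t)$, Theorem 3.2 shows that the remaining times contribute at most
$$
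CD(\log N)\,e^{-(2-o(1))L_N}=De^{-(2-o(1))L_N}.
$$
For $\mathcal P$, Proposition 3.3 bounds the initial term. For $\mathcal P_m$ with $\overline T=\log N$, convexity of KL gives
$$
\mathrm{KL}(p_{\overline T}\|\mathsf N(0,I))\le\tfrac12\alpha_{\overline T}^2\,\mathbb E\|X\|^2+\tfrac D2\big(\sigma_{\overline T}^2-1-\log\sigma_{\overline T}^2\big)\le CD/N^2.\qquad∎
$$

### B.5 Proof of Theorem 3.4(2)

Fix $\epsilon\in(0,1/2)$, and put $L=(1+\epsilon)L_N$ and $\delta=e^{-(1+\epsilon)L}$.

**Step 1: many bounded oscillations.** Let $S=\{i\in\mathbb Z^\nu:|i|\le L/(2c)\}$. For $i\in S$, set
$$
a_i=\min\{L/\gamma,\ L/2-c|i|\},\qquad\omega_i=\lceil e^{a_i}\rceil\le2e^{a_i}.
$$
Let $\mathcal K=\prod_{i\in S}\{1,\dots,\omega_i\}$ and $J=|\mathcal K|$. By (3.4) and a Riemann sum, $\sum_ia_i=(1+o(1))\theta L^{\nu+1}$. Hence $J\ge N$ for large $N$. For $w\in\{\pm1\}^{\mathcal K}$, define
$$
h_w(\vartheta)=J^{-1/2}\sum_{k\in\mathcal K}w_k\cos\langle k,\vartheta\rangle.
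$$
Bernstein's inequality, applied in each variable, gives
$$
\|\partial^\beta h_w\|_\infty\le\|h_w\|_\infty\prod_i\omega_i^{\beta_i}. \tag{B.7}
$$
Take a uniform grid on the torus with $\lceil2\pi|S|\omega_i\rceil$ points in direction $i$. By (B.7), $\|h_w\|_\infty$ is at most twice the maximum of $|h_w|$ on the grid. The grid has $\exp(O(L^{\nu+1}))$ points.

For uniformly random signs, Hoeffding's inequality gives $\mathbb P(|h_w(\vartheta)|>u)\le2e^{-u^2/2}$. By a union bound with $u=L^{\nu+1}/2$, at least half of all $w$ satisfy
$$
\|h_w\|_\infty\le L^{\nu+1}.
$$
A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ points. So we can choose greedily a set $\mathcal W$ of such vectors, with pairwise Hamming distances above $J/4$ and $|\mathcal W|\ge\frac12e^{J/8}$.

**Step 2: the targets.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^S$, and set
$$
p_w=\varphi\,e^{\psi_w},\qquad\psi_w(x)=\delta h_w(Lx)-\log\int e^{\delta h_w(Lx')}\varphi(x')\,dx'.
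$$
Then $\|\psi_w\|_\infty\le2\delta L^{\nu+1}=o(1)$. We have $a_i+a_{i'}\le L-c|i-i'|$ and $\gamma a_i\le L$. So (B.7) gives
$$
\|\partial_i\partial_{i'}\psi_w\|_\infty\le o(1)\,e^{-c|i-i'|},\qquad\|\partial^\beta\psi_w\|_\infty=o(1)\quad(2\le|\beta|\le\gamma).
$$
Since $\ell\ge2L_N/c$, the lattice contains $B\ge D/(CL^\nu)$ disjoint translates of $S$. For $\mathbf w\in\mathcal W^B$, let $p_{\mathbf w}$ be the product of $p_{w_1},\dots,p_{w_B}$ on these blocks and of standard Gaussians on the other sites.

For large $N$, this density satisfies (P1) and (P2). By the Schur test, the Hessian of its potential is $I+o(1)$ in operator norm. It satisfies (P3) because $\mathbb Ee^{|\xi_j|}<2.8$ and $\|\psi_w\|_\infty=o(1)$. Thus $p_{\mathbf w}\in\mathcal P_m$.

**Step 3: one block.** Under $\varphi$, the vector $Lx$ modulo $2\pi$ has density
$$
\prod_{i\in S}\Big(1+2\sum_{k\ge1}e^{-k^2L^2/2}\cos k\vartheta_i\Big)\ge\frac12
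$$
with respect to the uniform law on the torus, for large $N$. Under the uniform law, the functions $\cos\langle k,\vartheta\rangle$ with $k\in\mathcal K$ are orthogonal, with mean zero and variance $1/2$. So for distinct $w,w'\in\mathcal W$,
$$
\mathrm{Var}_\varphi(\psi_w-\psi_{w'})\ge\frac12\,\delta^2\cdot\frac1J\cdot\frac J4\cdot4\cdot\frac12=\frac{\delta^2}4.
$$
Since $\psi_w$ and $\psi_{w'}$ are uniformly small, it follows that
$$
H^2(p_w,p_{w'})\ge\frac15\int(\psi_w-\psi_{w'})^2\varphi\ge\frac{\delta^2}{20}. \tag{B.8}
$$

Let $w$ be uniform on $\mathcal W$. Its mutual information with $N$ samples from $p_w$ is at most
$$
N\max_w\mathrm{KL}(p_w\|\varphi)\le N\max_w\|\psi_w\|_\infty=o(N).
$$
On the other hand, $\log|\mathcal W|\ge N/8-\log2$. By Fano's inequality, every rule for recovering $w$ fails with probability at least $1/2$.

Given an estimator $\bar p$, apply this to the rule that picks the nearest $p_w$ in Hellinger distance. When the rule fails, (B.8) gives $H^2(p_w,\bar p)\ge\delta^2/80$. Hence
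$$
\mathbb E\,\mathrm{KL}(p_w\|\bar p)\ge\mathbb EH^2(p_w,\bar p)\ge\delta^2/160. \tag{B.9}
$$

**Step 4: all blocks.** Let $\mathbf w$ be uniform on $\mathcal W^B$, and let $\bar p$ be the posterior mean of $p_{\mathbf w}$ given the data. For any estimator $\widetilde p$,
$$
\mathbb E\,\mathrm{KL}(p_{\mathbf w}\|\widetilde p)=\mathbb E\,\mathrm{KL}(p_{\mathbf w}\|\bar p)+\mathbb E\,\mathrm{KL}(\bar p\|\widetilde p)\ge\mathbb E\,\mathrm{KL}(p_{\mathbf w}\|\bar p).
$$
The prior and the likelihood factorize over blocks, so $\bar p$ does too. The last term is therefore a sum of $B$ one-block risks. By (B.9), it is at least
$$
\frac{B\delta^2}{160}\ge\frac{D}{CL^\nu}\,e^{-2(1+\epsilon)^2L_N}.
$$
As $\epsilon$ is arbitrary, the proof is complete. ∎

### B.6 Proof of Corollary 3.5

The minimax risk is nonincreasing in $N$. It therefore suffices to consider sample sizes with $2L_N\sim(1\pm\zeta)\log D$, for fixed $\zeta\in(0,1)$. For these, $\ell=D^{1/\nu}\ge2L_N/c$ when $D$ is large.

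With the plus sign, the KL risk tends to zero by Theorem 3.4(1). So does the total variation risk, by Pinsker's inequality. With the minus sign, the KL risk tends to infinity by Theorem 3.4(2).

For total variation with the minus sign, use the targets of Appendix B.5, with $\epsilon$ so small that $B\delta^2\to\infty$. A Hamming ball of radius $B/2$ in $\mathcal W^B$ has at most $2^B|\mathcal W|^{B/2}$ points. So there are at least $(|\mathcal W|/4)^{B/2}$ words that pairwise differ in more than $B/2$ blocks.

By (B.8), any two of the corresponding targets have Hellinger affinity at most $(1-\delta^2/40)^{B/2}=o(1)$. Their total variation distance is thus $1-o(1)$. The logarithm of the number of words is at least $BN/20$ for large $N$, while the mutual information between a uniform word and the data is $o(BN)$. By Fano's inequality, decoding by the nearest target fails with probability $1-o(1)$. The total variation risk is therefore at least $1/2-o(1)>\varepsilon_0$. ∎
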